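# Estimation of a Monotone Density from Biased Samples That Need Not Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $s$-sample biased sampling model, an unrestricted distribution is identifiable only if the supports of the samples are linked by overlaps. We show that a decreasing density $g_0$ on a bounded interval does not need this condition. The weight functions are bounded and measurable, and only their sum is bounded away from zero. If $g_0$ is continuous and positive, it is identifiable, and the monotone maximum likelihood estimator (MLE) is consistent, exactly when the *ranges* of the samples interlace. If the slope of $\log g_0$ is bounded away from $0$ and $-\infty$, the MLE then converges at rate $n^{1/3}$. A penalized version has this rate uniformly over such designs, interlaced or not. When the non-overlapping groups of samples meet at finitely many points, we derive the limit distribution under local differentiability conditions. With two or more groups, the normalizing constants converge at rate $n^{1/3}$ to the solution of a random nonlinear system of Kirchhoff equations, and the pointwise limit is a Chernoff variable plus an independent nondegenerate term. We also determine, for each design, the minimax rate for the distribution function under the same slope bounds. Every exponent between $1/3$ and $1/2$ occurs.

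*MSC 2020 subject classifications:* Primary 62G20, 62E20; secondary 62G07.

*Keywords and phrases:* biased sampling, cube-root asymptotics, identifiability, least concave majorant, overlap, shape constraint, stratified sampling.

## 1. Introduction

### 1.1. Background and Problem Formulation

Several samples from one population, each distorted by a known weight function, can be combined only after their unknown normalizing constants have been compared. Vardi (1985) and Gill, Vardi and Wellner (1988) showed that, for an unrestricted distribution, this is possible exactly when the samples are linked by a chain of overlapping supports. The constants can then be estimated at rate $\sqrt n$. Connectedness has remained the standard assumption in this model; see Ke, Ling and Song (2024) for a recent instance.

Estimation of a decreasing density goes back to Grenander (1956), with pointwise limit theory due to Prakasa Rao (1969) and Groeneboom (1985). El Barmi and Nelson (2002) treated one biased sample. Chan, Ling, Sit and Yam (2018) obtained a Chernoff limit for the $s$-sample monotone MLE when every weight is Lipschitz and bounded away from zero. The same authors (2021) showed that this estimator is asymptotically equivalent to the slope of the least concave majorant (LCM) of Vardi's estimator. In those results the samples are linked by their overlap, and the shape constraint plays no first-order part in linking them.

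We ask what happens when the overlap is small or absent. The shape constraint itself turns out to link the samples, and it does so with a different limit theory.

Let $s\ge2$, and let $w_1,\dots,w_s$ be known nonnegative functions on a bounded interval $[a,b]$. Let $\mathcal G$ be the class of left-continuous decreasing densities on $(a,b]$, and let $g_0\in\mathcal G$ have distribution function $G_0$. We observe independent $X_{ij}$, $j=1,\dots,n_i$, with distribution function $F_i$ and density
$$f_i=w_ig_0/\theta_i,\qquad \theta_i\triangleq\int w_ig_0 .$$
Put $n=\sum_i n_i$. For a fixed $\gamma\ge0$, let $\hat g_n$ maximize over $\mathcal G$ the criterion
$$\ell_n(g)\triangleq\frac1n\sum_{i,j}\log\frac{g(X_{ij})}{\int w_ig}-\gamma n^{-2/3}\log\frac{g(a+)}{g(b)} .\tag{1.1}$$
For $\gamma=0$ the last term is omitted, and $\hat g_n$ is the monotone MLE. Write $\hat G_n$ for the distribution function of $\hat g_n$, and $\hat\theta_i=\int w_i\hat g_n$.

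The *overlap graph* joins $i$ and $j$ when $\int w_iw_j>0$. The *range* $[a_i,b_i]$ of sample $i$ is the smallest closed interval outside which $w_i=0$ almost everywhere. We say that the ranges *interlace* if the open intervals $(a_i,b_i)$ cover $(a,b)$. Throughout, $S$ denotes a nonempty proper subset of $\{1,\dots,s\}$. Define
$$p_S\triangleq\frac{\sum_{i\in S}w_i}{\sum_{i=1}^s w_i},\qquad D_S\triangleq\min_{x\in[a,b]}\int|p_S-1_{[a,x]}|,\qquad D\triangleq\min_SD_S .\tag{1.2}$$
The ranges fail to interlace exactly when some interior point has every sample entirely on one side or the other, that is, when $D=0$. A connected overlap graph implies $D>0$, but $D$ can also be positive when the supports are pairwise disjoint.

Our conditions are listed in Assumptions 2.1. Conditions (A) and (B) bound the sampling fractions, the weights and their sum. Condition (C) bounds the slope of $\log g_0$, and (D) is needed only for the limit law.

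**Theorem 1.1.** *Let $\gamma=0$, let (A) and (B) hold, and let $g_0$ be continuous and positive on $[a,b]$.*

*(i) If the ranges interlace, $g_0$ is the only member of $\mathcal G$ that generates $F_1,\dots,F_s$. Almost surely, $\hat g_n$ exists and is unique for all large $n$, and it converges to $g_0$ in $L_1$ and locally uniformly on $(a,b)$.*

*(ii) Otherwise $g_0$ is not identifiable in $\mathcal G$, and almost surely $\hat g_n$ exists for no $n$.*

The next bound does not deteriorate as the overlap vanishes.

**Theorem 1.2.** *Let (A)–(C) hold, and suppose that $\gamma>0$ or $D\ge4n^{-1/3}$. Let $1\le K\le n^{1/3}$ and $t_0\in[a+n^{-1/3},b-n^{-1/3}]$. With probability at least $1-CK^{-1/3}$, $\hat g_n$ exists, is unique and satisfies*
$$\max_i\Big|\log\frac{\hat\theta_i}{\theta_i}\Big|+\int|\hat g_n-g_0|+|\hat g_n(t_0)-g_0(t_0)|\le Kn^{-1/3}.$$
*Here $C$ depends only on $a,b,s,\gamma$ and the constants $m,M,L$ in (A)–(C).*

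To describe the limit, call the components of the overlap graph *blocks*. The sets $A_B=\{\sum_{i\in B}w_i>0\}$, one for each block $B$, partition $[a,b]$ up to null sets. Under (D), the block changes at finitely many *interfaces* $x_1<\dots<x_N$. Let $e^-$ and $e^+$ be the blocks to the left and right of $x_e$. Put
$$\kappa=-(\log g_0)',\qquad F=\sum_i\lambda_iF_i,\qquad \lambda_i=\lim n_i/n,$$
and let $f_e^-,f_e^+$ be the one-sided derivatives of $F$ at $x_e$. With independent standard two-sided Brownian motions $W_e$, set
$$\mathbb X_e(\tau)\triangleq W_e(\tau)-\frac{\kappa(x_e)}{2f_e^{\pm}}\tau^2\qquad(\pm\tau\ge0).$$
Let $J_e(d)$ be the value at $0$ of the LCM of $\tau\mapsto\mathbb X_e(\tau)+d\tau_+$, where $\tau_+=\max(\tau,0)$. Consider the following equations for a vector $V=(V_B)$:
$$\sum_{e:\,e^+=B}\{J_e(V_{e^+}-V_{e^-})-\gamma\}=\sum_{e:\,e^-=B}\{J_e(V_{e^+}-V_{e^-})-\gamma\}\quad\text{for every }B,\tag{1.3}$$
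$$\sum_BG_0(A_B)V_B=0 .\tag{1.4}$$
Equation (1.3) is Kirchhoff's current law for a network whose nodes are the blocks and whose edges are the interfaces. Our main result identifies the estimation errors with the potentials of this network.

**Theorem 1.3.** *Let (A)–(D) hold, and suppose that $\gamma>0$ or the ranges interlace. Almost surely, (1.3)–(1.4) have a unique solution $V$. Write $V(x)=V_B$ for $x\in A_B$. Let $t_0\in(a,b)$ be a point, other than an interface, at which $g_0$ and $F$ are differentiable. Then, jointly,*
$$n^{1/3}\log(\hat\theta_i/\theta_i)\xrightarrow{\mathbb D}V_B\qquad(i\in B),$$
$$n^{1/3}(\hat G_n-G_0)\xrightarrow{\mathbb D}\int_a^{\,\cdot}V\,dG_0\qquad\text{in }C[a,b],$$
$$n^{1/3}\,\frac{\hat g_n(t_0)-g_0(t_0)}{g_0(t_0)}\xrightarrow{\mathbb D}V(t_0)+\Big(\frac{4\kappa(t_0)}{F'(t_0)}\Big)^{1/3}\mathbb Y .$$
*Here $\mathbb Y=\arg\max_t\{W(t)-t^2\}$ for a standard two-sided Brownian motion $W$ independent of $V$.*

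With one block, $V=0$, and we recover the limit of Chan et al. (2018) without Lipschitz or positivity conditions on the individual weights. With two or more blocks, every $V_B$ has a density and, for the MLE, is not Gaussian (Proposition 6.5).

The loss of the $\sqrt n$ rate for $G_0$ is unavoidable. Define
$$\Omega_S(r)\triangleq\frac1r\iint_{|x-y|<r}\{1-p_S(x)\}p_S(y)\,dx\,dy,\qquad\Omega\triangleq\min_S\Omega_S,$$
and let $r_n$ solve $nr_n^2\,\Omega(r_n)=1$. Let $\mathcal G_L$ be the class of densities in condition (C).

**Theorem 1.4.** *Fix weights and sampling fractions satisfying (A) and (B), and fix $L>1$. As $n\to\infty$,*
$$\inf_{\check G}\sup_{g_0\in\mathcal G_L}\mathbb E\|\check G-G_0\|_\infty\asymp r_n ,$$
*where the infimum is over all estimators. We have $r_n\asymp n^{-1/2}$ for one block, and $r_n\asymp n^{-1/3}$ for several blocks with finitely many interfaces. Every intermediate power occurs for some design.*

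### 1.2. Examples of Applications

*Tails and center.* Suppose that units outside two tolerance limits $x_1<x_2$ form one sample, units inside form another, and the population shares are unknown. The supports are disjoint, so the unrestricted model says nothing about the shares. The ranges interlace, however, and the monotone MLE estimates the shares without a tuning parameter. The limit $d=V_{\rm center}-V_{\rm tails}$ is the root of $J_1(d)=J_2(-d)$. Event times collected by separate day and night surveys, with unknown relative effort, give a similar design with more interfaces.

*Ordinary stratified sampling.* If the strata are consecutive intervals with unknown shares, the ranges do not interlace and the MLE does not exist. The continuity in (C) still determines $g_0$, and Theorems 1.2 and 1.3 apply for every $\gamma>0$. Equation (1.3) reduces to $J_e(V_{e^+}-V_{e^-})=\gamma$. By (6.1) below, its solution is
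$$V_{e^+}-V_{e^-}=\inf_{t>0}\frac{\gamma-\mathbb X_e(-t)}t+\inf_{t>0}\frac{\gamma-\mathbb X_e(t)}t .$$

### 1.3. An Overview of Our Approach

For trial values of the normalizing constants, we fit a weighted Grenander estimator and ask whether it reproduces those values. The resulting equations obey a comparison principle. Existence and rates therefore reduce to checking one sign for each $S$, at a deterministic trial value.

The sign comes from monotonicity. If a sample outside $S$ sits just to the left of a sample in $S$, a decreasing fit cannot follow an upward change in the constants of $S$. Lemma 3.4 quantifies this for measurable weights.

For the limit law, we sum the equations over a block. Everything cancels except the gaps between the LCM and the empirical distribution function at the interfaces. These gaps have order $n^{-2/3}$ and are usually discarded as remainders. Here they determine the constants.

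### 1.4. Organization

Section 2 gives the assumptions, and Section 3 characterizes the estimator. Consistency, rates and the limit distribution are treated in Sections 4, 5 and 6. Section 7 compares the results with earlier work.

## 2. Notation and Assumptions

**Assumptions 2.1.** There are constants $0<m<M<\infty$ and $L>1$ such that:

- **(A)** $\lambda_{ni}\triangleq n_i/n\ge m$ and $\lambda_{ni}\to\lambda_i$.
- **(B)** The $w_i\ge0$ are measurable, $\int w_i\ge m$, and $w\triangleq\sum_iw_i$ satisfies $m\le w\le M$.
- **(C)** $g_0$ belongs to the class $\mathcal G_L$ of densities $g$ with $L^{-1}(y-x)\le\log g(x)-\log g(y)\le L(y-x)$ for $x<y$.
- **(D)** Up to null sets, every $A_B$ is a finite union of intervals. At each interface, $g_0$ is differentiable and $F$ has left and right derivatives.

Write $\varepsilon=n^{-1/3}$ and $\alpha=\gamma\varepsilon^2$. Let $\mathbb F_n$ be the pooled empirical distribution function, $T_n$ the largest observation, and $Z=\mathbb F_n-\mathbb E\mathbb F_n$. For $u\in\mathbb R^s$, put $\|u\|=\max_i|u_i|$ and
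$$h_u\triangleq\sum_i\lambda_{ni}e^{-u_i}w_i/\theta_i,\qquad H_u(x)\triangleq\int_a^xh_u .$$
Then $\mathbb E\mathbb F_n$ has density $g_0h_0$, and $h_0$ is bounded away from $0$ and $\infty$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf 1=(1,\dots,1)$.

Positive constants $c,C$ may change between occurrences. Under (C), up to the end of Section 5.2, they depend only on the quantities listed in Theorem 1.2. Elsewhere they may depend on the fixed model.

We need a one-sided version of $\Omega_S$:
$$\omega_S(r)\triangleq\frac1r\iint_{0<y-x<r}\{1-p_S(x)\}p_S(y)\,dx\,dy .$$
Let $\omega_S^\circ(r)$ be the same expression with $x,y$ restricted to $[a+r,b-r]$.

**Lemma 2.2.** *We have $\Omega_S(r)\le2\omega_S(r)+r$ and $\omega_S(r)\le\omega_S^\circ(r)+2r$. If $D_S\ge4r$, then $\omega_S^\circ(r)\ge r/16$.*

*Proof.* We have $\Omega_S=\omega_S+\omega_{S^c}$ and
$$\omega_{S^c}(r)-\omega_S(r)=\frac1r\iint_{0<y-x<r}\{p_S(x)-p_S(y)\}\,dx\,dy\le\frac r2,$$
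because the integral over $x$ at lag $t=y-x$ is at most $t$. The pairs excluded from $\omega_S^\circ$ have area at most $2r^2$. This proves the first two bounds.

For the last, fill $[a+r,b-r]$ from the left with consecutive cells of length $r/2$. They cover all of $[a,b]$ except a length of at most $5r/2$. Let $q_j$ be the average of $p_S$ on cell $j$. Then
$$\omega_S^\circ(r)\ge\frac r4\sum_j(1-q_j)q_{j+1}.$$
If $q_j\le1/2<q_{j+1}$ for some $j$, the sum is at least $1/4$. Otherwise there is $j_0\ge0$ such that $q_j>1/2$ exactly for $j\le j_0$. The sum is then at least $Q/2$, where
$$Q=\sum_{j<j_0}(1-q_j)+\sum_{j>j_0+1}q_j .$$
Taking $x=a+r+j_0r/2$ in (1.2) gives $4r\le D_S\le rQ/2+7r/2$. Hence $Q\ge1$. ∎

## 3. Existence, Uniqueness and Characterization of $\hat g_n$

In this section (A) and (B) hold and $g_0(b)>0$. We discard a null event, so that the observations are distinct, lie in $(a,b)$, and each $X_{ij}$ is a Lebesgue density point of $\{w_i>0\}$.

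### 3.1. Weighted Grenander Estimators

Let $\mathbb F_n^*=\mathbb F_n+\alpha1_{\{a,b\}}$. For $x\in(a,b]$, let $\tilde g_u(x)$ be the left derivative at $H_u(x)$ of the LCM of $\mathbb F_n^*\circ H_u^{-1}$ on $[0,H_u(b)]$. We write $\tilde g$ for the *oracle* estimator obtained at $u=0$.

The majorant is a nondecreasing polygon from $\alpha$ to $1+\alpha$. Thus $\int\tilde g_uh_u=1$, and $\tilde g_u$ is a decreasing step function with jumps only at observations. It is positive exactly on $I_n$, where $I_n=(a,T_n]$ if $\gamma=0$ and $I_n=(a,b]$ if $\gamma>0$. The gap
$$\Delta_u(x)\triangleq\alpha+\int_a^x\tilde g_uh_u-\mathbb F_n(x)$$
is nonnegative, equals $\alpha$ at $a$ and $b$, and vanishes at the jumps of $\tilde g_u$. Within $I_n$ it increases strictly between observations, so it is positive there except possibly at observations.

**Lemma 3.1.** *For bounded, decreasing, left-continuous $\phi$, for $u,u'\in\mathbb R^s$ and for $\sigma\in\mathbb R$,*
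$$\int\phi\,d\mathbb F_n-\alpha\{\phi(a+)-\phi(b)\}=\int\phi\,\tilde g_uh_u-\int_{(a,b)}\Delta_u\,d(-\phi),\tag{3.1}$$
$$e^{\min_i(u_i-u_i')}\,\tilde g_{u'}\le\tilde g_u\le e^{\max_i(u_i-u_i')}\,\tilde g_{u'},\tag{3.2}$$
$$\Delta_u(x)\le\sup_z\big[\mathbb F_n^*(z)-\mathbb F_n(x)-\sigma\{H_u(z)-H_u(x)\}\big].\tag{3.3}$$

*Proof.* Identity (3.1) holds for constants and for $\phi=1_{(a,x]}$ with $x<b$, and hence for mixtures of these. For (3.2), use the min–max formula
$$\tilde g_u(x)=\inf_{y<x}\sup_{z\ge x}\frac{\{\mathbb F_n^*(z)-\mathbb F_n^*(y)\}_+}{H_u(z)-H_u(y)} .$$
Taking the positive part changes nothing, because the numerator is nonnegative at $z=b$. Finally, (3.3) holds because a line above a function is also above its LCM. ∎

When $\gamma=0$, we apply (3.1) to functions on $I_n$ by continuing them as constants beyond $T_n$. In that case $\phi(a+)=\infty$ is also allowed, by monotone convergence.

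### 3.2. The Likelihood Equations

Define
$$\Psi_i(u)\triangleq\lambda_{ni}\Big(\frac{e^{-u_i}}{\theta_i}\int w_i\tilde g_u-1\Big),\qquad\Psi_S\triangleq\sum_{i\in S}\Psi_i .$$
We have $\sum_i\Psi_i=0$. By (3.2), $\Psi$ is continuous and unchanged when a multiple of $\mathbf 1$ is added to $u$. Also by (3.2), $\Psi_S$ increases in $u_j$ for $j\notin S$. Since $\Psi_S=-\Psi_{S^c}$, it decreases in $u_i$ for $i\in S$. We obtain the comparison principle
$$\min_{i\in S}u_i-\max_{j\notin S}u_j\ge\delta\quad\Longrightarrow\quad\Psi_S(u)\le\Psi_S(\delta\mathbf 1_S).\tag{3.4}$$

**Proposition 3.2.** *If $\Psi(u)=0$, then $\hat g_n=\tilde g_u/\int\tilde g_u$ is the unique maximizer of (1.1). Moreover $\hat g_n=\tilde g_{\hat u}$ and $\Psi(\hat u)=0$, where $\hat u_i\triangleq\log(\hat\theta_i/\theta_i)=u_i-\log\int\tilde g_u$.*

*Proof.* The criterion is scale invariant. Since $\Psi(u)=0$, the functions $q_i=e^{-u_i}w_i\tilde g_u/\theta_i$ are probability densities, and $\sum_i\lambda_{ni}q_i=\tilde g_uh_u$. Any $g\in\mathcal G$ with $\ell_n(g)>-\infty$ is positive on $I_n$. Applying (3.1) to $\log g$ and $\log\tilde g_u$ on $I_n$ gives
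$$\ell_n(g)-\ell_n(\tilde g_u)=-\int\Delta_u\,d(-\log g)+\sum_i\lambda_{ni}\Big\{\int_{I_n}q_i\log\frac g{\tilde g_u}-\log\frac{\int w_ig}{\int w_i\tilde g_u}\Big\}.$$
We have $\int w_ig/\int w_i\tilde g_u\ge\int_{I_n}q_i\,g/\tilde g_u$, so every term is nonpositive by Jensen's inequality.

Suppose that equality holds. Then $g$ vanishes outside $I_n$, and it is constant between observations because $\Delta_u>0$ there. Also, for each $i$, the step function $g/\tilde g_u$ is almost everywhere constant on $\{w_i>0\}\cap I_n$. Each observation is a density point of one of the sets $\{w_i>0\}$, so $g/\tilde g_u$ has no jump inside $I_n$. Thus $g$ is proportional to $\tilde g_u$. The last assertions follow from (3.2) and the definition of $\Psi$. ∎

**Proposition 3.3.** *If $\delta>0$ and $\Psi_S(\delta\mathbf 1_S)<0$ for every $S$, then $\Psi$ has a zero in $[0,s\delta]^s$.*

*Proof.* Map $u$ to the projection of $u+\Psi(u)$ onto this cube. At a fixed point, which exists by Brouwer's theorem, $\Psi_i(u)\ge0$ if $u_i>0$, and $\Psi_i(u)\le0$ if $u_i<s\delta$.

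Suppose that $\min_iu_i=0$ and $\max_iu_i=s\delta$. Two consecutive ordered coordinates then differ by at least $\delta$. The set $S$ above that gap has $\Psi_S(u)\ge0$, contrary to (3.4). Hence the $\Psi_i(u)$ are all nonnegative or all nonpositive. They sum to zero, so they vanish. ∎

The next lemma supplies the required signs. Call a pair $x<y$ *$\delta$-good* if $\tilde g(y)\ge g_0(b)/2$ and $\tilde g(x)\le e^{\delta/2}\tilde g(y)$.

**Lemma 3.4.** *For $0<\delta\le1$ and $r>0$,*
$$\Psi_S(0)-\Psi_S(\delta\mathbf 1_S)\ge\frac{c\delta}r\iint_{0<y-x<r,\ (x,y)\ \delta\text{-good}}\{1-p_S(x)\}p_S(y)\,dx\,dy,\tag{3.5}$$
$$\Psi_S(0)-\Psi_S(\delta\mathbf 1_S)\ge c\delta\int p_S(1-p_S)\,\tilde g .\tag{3.6}$$

*Proof.* Put $u=\delta\mathbf 1_S$, $p=p_S$, and $\varphi=\log(\tilde g_u/\tilde g)$ on $I_n$. Apply (3.1) to $\log\tilde g_u$, once at $u$ and once at $0$. The gap term vanishes at $u$, so
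$$\int(\log\tilde g_u)(\tilde g_uh_u-\tilde gh_0)\le0 .$$
Interchanging $u$ and $0$ and adding, we get $\int\varphi\,(\tilde g_uh_u-\tilde gh_0)\le0$. With $\xi(t)=t(e^t-1)\ge0$, it follows that
$$\delta\{\Psi_S(0)-\Psi_S(u)\}\ge\sum_i\frac{\lambda_{ni}}{\theta_i}\int_{I_n}w_i\tilde g\,\xi(\varphi-u_i)\ge c\int_{I_n}\tilde g\,\{p\,\xi(\varphi-\delta)+(1-p)\,\xi(\varphi)\}.$$
Note that $\xi(t)\ge\delta^2/32$ for $|t|\ge\delta/4$. At each point either $|\varphi|$ or $|\varphi-\delta|$ is at least $\delta/2$, which gives (3.6).

For a good pair, monotonicity of $\tilde g_u$ gives $\varphi(y)-\varphi(x)\le\delta/2$. Hence $|\varphi(y)-\delta|\ge\delta/4$ or $|\varphi(x)|\ge\delta/4$, and
$$p(y)\xi(\varphi(y)-\delta)+\{1-p(x)\}\xi(\varphi(x))\ge\{1-p(x)\}p(y)\,\delta^2/32 .$$
Integrating over the good pairs with $y-x<r$ proves (3.5). ∎

## 4. Identifiability and Consistency

*Proof of Theorem 1.1.* (i) Let $g\in\mathcal G$ generate the same distributions as $g_0$. Then there are constants $u_i$ with $g=e^{u_i}g_0$ almost everywhere on $\{w_i>0\}$. If they are all equal, $g=g_0$.

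Otherwise let $S$ be the set of indices at which $u_i$ is largest, and let $\delta>0$ be the distance to the next value. For almost every pair $x<y$ with $\{1-p_S(x)\}p_S(y)>0$,
$$1\ge g(y)/g(x)\ge e^\delta g_0(y)/g_0(x).$$
By uniform continuity this is impossible when $y-x$ is small. Thus $\omega_S(r)=0$ for small $r$, contrary to Lemma 2.2.

We turn to consistency. The function $(\mathbb E\mathbb F_n)\circ H_0^{-1}$ is concave. As in Marshall (1970), the LCM of $\mathbb F_n\circ H_0^{-1}$ therefore lies within $\|Z\|_\infty$ of it:
$$\sup_x\Big|\int_a^x(\tilde g-g_0)h_0\Big|\le\|Z\|_\infty\to0\qquad\text{a.s.}$$
The value $\tilde g(x)$ lies between its $h_0$-weighted averages over short intervals on either side of $x$. Hence $\tilde g\to g_0$ locally uniformly on $(a,b)$. Moreover
$$\int|\tilde g-g_0|h_0=2\int(g_0-\tilde g)_+h_0\to0,$$
so $\Psi(0)\to0$.

Fix $\delta\in(0,1]$. Choose $r\le D/4$ so that $\log g_0$ varies by less than $\delta/4$ over a distance $r$. Eventually all pairs in $[a+r,b-r]$ with $0<y-x<r$ are $\delta$-good. By (3.5) and Lemma 2.2,
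$$\Psi_S(\delta\mathbf 1_S)\le o(1)-c\delta r/16<0$$
for every $S$ and all large $n$. Propositions 3.2 and 3.3 give existence and uniqueness, and (3.2) gives
$$e^{-s\delta}\,\tilde g\Big/\!\int\tilde g\le\hat g_n\le e^{s\delta}\,\tilde g\Big/\!\int\tilde g .$$
Since $\delta$ is arbitrary, $\hat g_n$ is consistent.

(ii) Some $x\in(a,b)$ splits the samples into those supported on its left and those supported on its right. Both groups are nonempty by (B). Halving $g_0$ on $(x,b]$ and renormalizing changes no $F_i$, so $g_0$ is not identifiable.

Let $T<x$ be the largest observation in the left group. If $g$ has positive likelihood, then $g>0$ on $(T,x)$. Halve $g$ on $(T,b]$. The likelihood of the right group is unchanged. In the left group the numerators are unchanged, no denominator increases, and at least one decreases strictly. After renormalization we have a member of $\mathcal G$ with larger likelihood, so no maximizer exists. ∎

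## 5. Rates of Convergence

Conditions (A)–(C) hold from now on, and $n$ is large.

### 5.1. Bounds for the Oracle Estimator

For a VC class, the second moment of the supremum of the empirical process is at most a constant times the second moment of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Applying this to intervals in each sample gives
$$\mathbb E\sup_{|z-x|\le r}|Z(z)-Z(x)|^2\le Cr/n .\tag{5.1}$$
By (C), we can choose $c_0>0$ such that
$$\int_x^z\{g_0-g_0(x)\}h_0\le-2c_0(z-x)^2\qquad\text{for all }x,z.\tag{5.2}$$
Let $R(x)=\sup_z\{|Z(z)-Z(x)|-c_0(z-x)^2\}$. As in Kim and Pollard (1990), we apply Chebyshev's inequality and (5.1) on dyadic shells. The radii $2^j\sqrt t\,\varepsilon$, $j\ge0$, give $\mathbb P\{R(x)>t\varepsilon^2\}\le Ct^{-3/2}$, so that
$$\mathbb ER(x)\le C\varepsilon^2 .\tag{5.3}$$
For $\beta,\delta>0$, the radii $2^j\beta/\delta$ give
$$\mathbb P\{|Z(z)-Z(x)|\ge\beta+\delta|z-x|\text{ for some }z\}\le C/(n\beta\delta).\tag{5.4}$$
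We also use the identity
$$\int_a^x(\tilde g_uh_u-g_0h_0)=\Delta_u(x)-\alpha+Z(x).\tag{5.5}$$

**Lemma 5.1.** *(i) We have $\mathbb E\Delta_0(x)\le C\varepsilon^2$ on $[a,b]$ and $\mathbb E|\tilde g(x)-g_0(x)|\le C\varepsilon$ on $[a+\varepsilon,b-\varepsilon]$. For bounded measurable $\phi$,*
$$\mathbb E\int|\phi|\,|\tilde g-g_0|\le C\varepsilon(\|\phi\|_1+\varepsilon\|\phi\|_\infty).$$
*(ii) If $\gamma>0$, the supremum of $|\tilde g-g_0|$ over $(a,a+\varepsilon]\cup[b-\varepsilon,b]$ exceeds $t\varepsilon$ with probability at most $C/t$.*

*Proof.* (i) Taking $\sigma=g_0(x)$ in (3.3) and using (5.2) gives $\Delta_0(x)\le\alpha+R(x)$. Now (5.1), (5.3) and (5.5) show that
$$\mathbb E\Big|\int_I(\tilde g-g_0)h_0\Big|\le C\varepsilon^2$$
for every interval $I$ of length $\varepsilon$. Take $I=[x-\varepsilon,x]$ or $[x,x+\varepsilon]$ and use monotonicity. This gives $\mathbb E(\tilde g-g_0)_+(x)\le C\varepsilon$ for $x\ge a+\varepsilon$, and $\mathbb E(g_0-\tilde g)_+(x)\le C\varepsilon$ for $x\le b-\varepsilon$.

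On each boundary strip of width $\varepsilon$, we have thus controlled the signed integral and one of the two parts. The expected integral of $|\tilde g-g_0|$ over the strip is therefore at most $C\varepsilon^2$, and (i) follows.

(ii) If $\tilde g(a+)>g_0(a+)+t\varepsilon$, then $Z(z)>\alpha+ct\varepsilon(z-a)$ for some $z$. If $\tilde g(b)<g_0(b)-t\varepsilon$, then $Z(z)>\alpha+ct\varepsilon(b-z)$ for some $z$. Both events have probability at most $C/t$ by (5.4). Combine this with monotonicity and with (i) at $a+\varepsilon$ and $b-\varepsilon$. ∎

The noise in the likelihood equations is governed by the same geometric quantity as the signal in (3.5).

**Lemma 5.2.** *$\mathbb E|\Psi_S(0)|\le C\varepsilon\{\Omega_S(\varepsilon)+\varepsilon\}$.*

*Proof.* Let $\pi=h_0^{-1}\sum_{i\in S}\lambda_{ni}w_i/\theta_i$. Then
$$\Psi_S(0)=\int\pi(\tilde g-g_0)h_0,\qquad\pi\le Cp_S,\qquad1-\pi\le C(1-p_S).$$
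Divide $(a,b]$ into equal cells with length between $\varepsilon/4$ and $\varepsilon/2$. Let $\bar\pi$ be the step function whose value $\bar\pi_j$ on cell $j$ is the average of $\pi$ there. Integrating over pairs of points in the same cell gives
$$\|\pi-\bar\pi\|_1\le\int\{\pi(1-\bar\pi)+(1-\pi)\bar\pi\}\le C\Omega_S(\varepsilon).$$
Since $|\pi(x)-\pi(y)|\le\pi(x)\{1-\pi(y)\}+\pi(y)\{1-\pi(x)\}$, integrating over pairs in adjacent cells gives
$$\sum_j|\bar\pi_{j+1}-\bar\pi_j|\le C\Omega_S(\varepsilon)/\varepsilon .$$
By (5.5),
$$\Psi_S(0)=\int(\pi-\bar\pi)(\tilde g-g_0)h_0+\int\bar\pi\,d\Delta_0+\int\bar\pi\,dZ .$$
Lemma 5.1(i) bounds the first term as required. After summation by parts, it also bounds the second. The third term is centered, with variance at most
$$\frac1n\Big\{\sum_{i\in S}\lambda_{ni}\int(1-\bar\pi)\,dF_i+\sum_{i\notin S}\lambda_{ni}\int\bar\pi\,dF_i\Big\}\le C\varepsilon^3\Omega_S(\varepsilon)\le C\varepsilon^2\{\Omega_S(\varepsilon)+\varepsilon\}^2 .\qquad∎$$

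### 5.2. Rate of Convergence of $\hat g_n$

*Proof of Theorem 1.2.* By enlarging $C$, we may assume that $K$, and hence $n$, is large. Put $\delta=K\varepsilon\le1$. We first prove that, for each $S$,
$$\mathbb P\{\Psi_S(\delta\mathbf 1_S)\ge0\}\le CK^{-1/3}.\tag{5.6}$$
Let $\rho=\min\{1,D_S/(4\varepsilon)\}$. If $\gamma=0$, then $\rho=1$ by hypothesis.

*Case 1: $\rho\ge K^{-1/3}$.* Set $\omega=\omega_S^\circ(\varepsilon)$ if $\gamma=0$, and $\omega=\omega_S(\varepsilon)$ if $\gamma>0$. The function $r\omega_S(r)$ increases in $r$, so Lemma 2.2 with $r=\rho\varepsilon$ gives $\omega\ge\rho^2\varepsilon/16$. Lemmas 2.2 and 5.2 then yield
$$\mathbb E|\Psi_S(0)|\le C\varepsilon\omega/\rho^2 .$$

A pair with $0<y-x<\varepsilon$ is $\delta$-good if $K\ge4L$ and $|\tilde g-g_0|\le c\delta$ at both points, for a small enough $c$. By Lemma 5.1, each pair in the integral defining $\omega$ fails to be good with probability at most $C/K$. By Markov's inequality, the good pairs carry at least half of that integral with probability at least $1-C/K$. Now (3.5) bounds the probability in (5.6) by
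$$C/K+\mathbb P\{|\Psi_S(0)|\ge cK\varepsilon\omega\}\le C/(K\rho^2)\le CK^{-1/3}.$$

*Case 2: $\rho<K^{-1/3}$.* Here $\gamma>0$. Let $x$ attain $D_S$ and put $\chi=|p_S-1_{[a,x]}|$, so that $\|\chi\|_1=4\rho\varepsilon$. By (B), both $x-a$ and $b-x$ are at least $m/(2M)$.

Let $u=\delta\mathbf 1_S$, and let $\pi$ be as in Lemma 5.2. From (5.5),
$$\Psi_S(u)=\Delta_u(x)-\alpha+Z(x)-\int_a^x(1-\pi)(\tilde g_u-g_0)h_0+\int_x^b\pi(e^{-\delta}\tilde g_u-g_0)h_0 .$$
Since $\tilde g\le\tilde g_u\le e^\delta\tilde g$,
$$\Psi_S(u)\le\Delta_u(x)-\alpha+Z(x)+C\int\chi\,|\tilde g-g_0| .\tag{5.7}$$
The variance of $Z(x)$ is $n^{-1}\sum_i\lambda_{ni}F_i(x)\{1-F_i(x)\}\le C\rho\varepsilon^4$. By this and both parts of Lemma 5.1, each of the last two terms in (5.7) is less than $\alpha/4$, except with probability $C\rho$.

For the gap, take $\sigma=e^{\delta/2}g_0(x)$ in (3.3). To the right of $x$ we have $h_u\ge h_0-C\delta\chi$, and to the left $h_u\le e^{-\delta}h_0+C\delta\chi$. Therefore
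$$\int_x^z(g_0h_0-\sigma h_u)\le-2c\delta|z-x|+C\delta\rho\varepsilon\qquad\text{for all }z .$$
The extra height $\alpha$ of $\mathbb F_n^*$ at $z\in\{a,b\}$ is at most $c\delta|z-x|$. Hence
$$\Delta_u(x)\le\sup_z\{|Z(z)-Z(x)|-c\delta|z-x|\}+C\delta\rho\varepsilon .\tag{5.8}$$

The derivations of (5.7) and (5.8) remain valid if $\delta$ is replaced by the smaller value $\delta'=c_1K^{1/3}\varepsilon$. Choose $c_1\le1$ so small that $C\delta'\rho\varepsilon\le\alpha/4$. By (5.4), the supremum in (5.8) is then less than $\alpha/4$, except with probability $C/(n\alpha\delta')\le CK^{-1/3}$. Thus $\Psi_S(\delta'\mathbf 1_S)<0$ with probability at least $1-CK^{-1/3}$. By (3.4), $\Psi_S(\delta\mathbf 1_S)\le\Psi_S(\delta'\mathbf 1_S)$, which proves (5.6).

*Conclusion.* By (5.6) and Proposition 3.3, $\Psi$ has a zero in $[0,s\delta]^s$ with probability at least $1-CK^{-1/3}$. By Lemma 5.1,
$$\int|\tilde g-g_0|+|\tilde g(t_0)-g_0(t_0)|\le\delta/2$$
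with probability at least $1-C/K$. On both events, Proposition 3.2 and (3.2) give $\|\hat u\|\le(s+1)\delta$ and bound the total error in the theorem by $C\delta$. Rescaling $K$ completes the proof. ∎

### 5.3. The Minimax Rate for the Distribution Function

*Proof of Theorem 1.4.* The numbers $D_S$ and $D_{S^c}$ cannot both vanish. Hence Lemma 2.2 gives $r/16\le\Omega(r)\le2(b-a)$ for small $r$. The function $r^2\Omega(r)$ is continuous and strictly increasing, so $r=r_n$ is well defined and $cn^{-1/2}\le r\le Cn^{-1/3}$. Also $\Omega_S(t)\to2\int p_S(1-p_S)$ as $t\to0$.

*Upper bound.* We use a smoothed form of the bridge identity of Bennett (1976) and Meng and Wong (1996). Put
$$\psi_j(x)=\frac1r\int_{|y-x|<r}w_j(y)\,dy,\qquad\mu_{ij}=\int\psi_j\,dF_i .$$
For every $S$, $\sum_{i\in S,\,j\notin S}\int w_i\psi_j\ge m^2\Omega(r)$. There is consequently a spanning tree on $\{1,\dots,s\}$, determined by the weights, whose edges satisfy $\int w_i\psi_j=\int w_j\psi_i\ge c\,\Omega(r)$.

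On each edge, (C) gives
$$\big|\log\{\theta_i\mu_{ij}/(\theta_j\mu_{ji})\}\big|\le Lr .$$
Since $\psi_j\le2M$, the mean $\hat\mu_{ij}$ of $\psi_j$ over sample $i$ satisfies
$$\mathbb E(\hat\mu_{ij}/\mu_{ij}-1)^2\le C/\{n\Omega(r)\}=Cr^2 .$$
Estimate $\log(\theta_j/\theta_i)$ by $\log(\hat\mu_{ij}/\hat\mu_{ji})$, truncated to a known bounded interval that contains it; use $0$ if either mean vanishes. The mean absolute error is at most $Cr$. Summing along the tree and exponentiating gives estimates $\check\theta_i$ of $\theta_i/\theta_1$. They are bounded away from $0$ and $\infty$, and their errors have the same order.

Finally, $G_0(x)=\sum_i\theta_i\int_a^xw^{-1}dF_i$. Substitute the $\check\theta_i$ and the empirical distributions, and normalize to total mass one. The expected uniform error is at most $C(r+n^{-1/2})\le Cr$.

*Lower bound.* Suppose first that there are several blocks, and let $S$ attain $\Omega(r)$. Since $\Omega(r)\to0$, the function $p_S$ is almost everywhere a nonconstant indicator for large $n$. Let $\psi(x)$ be the average of $p_S$ over $[x-r,x+r]\cap[a,b]$, so that $|\psi'|\le2/r$. For a small fixed $\eta>0$, the densities
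$$g^{(0)}(x)\propto e^{-x},\qquad g^{(1)}(x)\propto e^{-x+\eta r\psi(x)}$$
both belong to $\mathcal G_L$.

For any probability measure $P$ and $|y|\le1$, we have $\log\int e^y\,dP-\int y\,dP\le\int y^2\,dP$. Take $y=\eta r(\psi-1)$ for $i\in S$, and $y=\eta r\psi$ otherwise. The Kullback–Leibler divergence between the two joint laws is then at most
$$Cnr^2\int\{p_S(1-\psi)+(1-p_S)\psi\}\le Cnr^2\Omega(r)=C .$$
On the other hand,
$$G^{(1)}(x)-G^{(0)}(x)=\eta r\int_a^x\Big(\psi-\int\psi\,dG^{(0)}\Big)dG^{(0)}+O(r^2).$$
There are finitely many $S$, and $\|\psi-p_S\|_1\to0$ with $p_S$ nonconstant. Hence $\|G^{(1)}-G^{(0)}\|_\infty\ge cr$, and Le Cam's two-point bound gives the result. With one block, $\Omega(r)\asymp1$ and $r\asymp n^{-1/2}$, and the same argument works with $\psi(x)=(x-a)/(b-a)$.

*The exponents.* With several blocks and finitely many interfaces, $\Omega(t)\asymp t$. For the intermediate powers take $[a,b]=[0,1]$ and $q>0$. Let $w_1$ be the indicator of $\bigcup_{j\text{ odd}}((j+1)^{-q},j^{-q}]$, and let $w_2=1-w_1$. Of order $t^{-1/(1+q)}$ of the successive intervals are longer than $t$, and each contributes order $t$ to $\Omega(t)$. The others have total length of order $t^{q/(1+q)}$. Thus $\Omega(t)\asymp t^{q/(1+q)}$ and $r_n\asymp n^{-(1+q)/(2+3q)}$. ∎

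## 6. Asymptotic Distribution of $\hat g_n$

The hypotheses of Theorem 1.3 now hold. By Section 5.2, $\hat u=O_p(\varepsilon)$, and with probability tending to one $\hat g_n=\tilde g_{\hat u}$ and $\Psi(\hat u)=0$. We work on this event.

### 6.1. Reduction to One Constant per Block

**Lemma 6.1.** *Let $u=O_p(\varepsilon)$ be random. Suppose that $\|\phi_n-\phi\|_\infty\to0$ in probability, where $\phi$ is a fixed bounded measurable function. Then*
$$\sup_x\Big|\int_a^x\phi_n(\tilde g_uh_u-g_0h_0)\Big|=o_p(\varepsilon).$$

*Proof.* Assume $\|u\|\le1$. By (3.3) with $\sigma=g_0(x)$, and (5.2),
$$\sup_x\Delta_u(x)\le\alpha+2\|Z\|_\infty+\sup_{t\ge0}(C\|u\|t-2c_0t^2)=O_p(n^{-1/2}).$$
In view of (5.5), the claim holds when $\phi_n$ is a fixed step function.

By (3.2), $|\tilde g_uh_u-g_0h_0|\le C(|\tilde g-g_0|+\|u\|)$. Replace $\phi_n$ by a step function within $L_1$ distance $\eta$ of $\phi$. By Lemma 5.1(i), the supremum changes by at most $\eta\,O_p(\varepsilon)+o_p(\varepsilon)$, where the $O_p$ bound does not depend on $\eta$. Let $\eta\to0$. ∎

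**Lemma 6.2.** *If $i$ and $j$ lie in the same block, then $\hat u_i-\hat u_j=o_p(\varepsilon)$.*

*Proof.* If $S$ contains $i$ but not $j$, it cuts an edge of the overlap graph, so $\int p_S(1-p_S)>0$. Lemma 6.1 with $u=0$ and $\phi_n=\pi$ gives $\Psi_S(0)=o_p(\varepsilon)$. Fix $\eta>0$. By (3.6), with probability tending to one, $\Psi_S(\eta\varepsilon\mathbf 1_S)<0$ for all such $S$.

If $\hat u_i-\hat u_j>s\eta\varepsilon$, the ordered coordinates of $\hat u$ have a gap of at least $\eta\varepsilon$ between $\hat u_j$ and $\hat u_i$. For the set $S$ above this gap, (3.4) gives $0=\Psi_S(\hat u)<0$, a contradiction. Now interchange $i$ and $j$. ∎

### 6.2. The Limiting Equations

**Lemma 6.3.** *Almost surely, each $J_e$ is finite, positive, continuous and strictly increasing on $\mathbb R$, and (1.3)–(1.4) have at most one solution.*

*Proof.* The value of an LCM is the supremum over chords:
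$$J_e(d)=\sup_{t,t'>0}\frac{t\,\mathbb X_e(-t')+t'\,\mathbb X_e(t)+d\,tt'}{t+t'} .\tag{6.1}$$
The parabolic drift makes $J_e$ finite. It is convex, and hence continuous. By the law of the iterated logarithm, for every $d$ the function $\mathbb X_e(\tau)+d\tau_+$ takes positive values on both sides of $0$. Thus $J_e(d)>0$. The LCM is therefore linear near $0$, and the supremum in (6.1) is attained at some $t,t'>0$. Using these same points for a larger $d$ shows that $J_e$ is strictly increasing.

Let $V,V'$ be two solutions, with differences $d_e,d_e'$ across the interfaces. Subtract their equations for block $B$, multiply by $V_B-V_B'$, and sum over $B$. This gives
$$\sum_e\{J_e(d_e)-J_e(d_e')\}(d_e-d_e')=0 .$$
Hence $d_e=d_e'$ for all $e$, so $V-V'$ is constant. By (1.4) it is zero. ∎

We also record a standard continuity property of majorants.

**Lemma 6.4.** *Let $\varphi_n$ be defined on intervals that exhaust $\mathbb R$. Suppose that $\varphi_n$ converges locally uniformly to a continuous $\varphi$, and that $\varphi_n(\tau)\le C-c\tau^2$. Then the LCMs converge pointwise. Their left derivatives converge wherever the limiting LCM is differentiable.*

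*Proof.* The quadratic bound implies that $\varphi_n^*(\sigma)=\sup_\tau\{\varphi_n(\tau)-\sigma\tau\}$ converges locally uniformly to $\varphi^*(\sigma)$. The LCM at $\tau$ equals $\inf_\sigma\{\varphi_n^*(\sigma)+\sigma\tau\}$. The expression in braces is at least $|\sigma|+\min_\pm\varphi_n(\tau\pm1)$, so the infimum can be restricted to a fixed bounded set. This proves pointwise convergence. The assertion on derivatives follows from concavity. ∎

### 6.3. Main Theorem

*Proof of Theorem 1.3.* We use four steps.

*Step 1: an exact form of (1.3).* Take each $A_B$ to be a union of half-open intervals with endpoints among $a,x_1,\dots,x_N,b$. Almost surely $\mathbb F_n(A_B)=\sum_{i\in B}\lambda_{ni}$. Also $\sum_{i\in B}\lambda_{ni}e^{-\hat u_i}w_i/\theta_i=h_{\hat u}1_{A_B}$ almost everywhere. Therefore
$$0=\sum_{i\in B}\Psi_i(\hat u)=\int_{A_B}\hat g_nh_{\hat u}-\mathbb F_n(A_B)=\int_{A_B}d\Delta_{\hat u}.$$
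Since $\Delta_{\hat u}-\alpha$ vanishes at $a$ and $b$, this says that
$$\sum_{e:\,e^+=B}\{\varepsilon^{-2}\Delta_{\hat u}(x_e)-\gamma\}=\sum_{e:\,e^-=B}\{\varepsilon^{-2}\Delta_{\hat u}(x_e)-\gamma\}.\tag{6.2}$$

*Step 2: the distribution function.* Put $v_n=\hat u/\varepsilon$, and let $v_{n,B}$ be its coordinate at a chosen member of $B$. Write
$$\hat g_n-g_0=\frac{\hat g_nh_{\hat u}-g_0h_0}{h_{\hat u}}+g_0\,\frac{h_0-h_{\hat u}}{h_{\hat u}} .$$
Apply Lemma 6.1 to the first term and Lemma 6.2 to the second. Uniformly in $x$,
$$\varepsilon^{-1}(\hat G_n-G_0)(x)=\sum_Bv_{n,B}\,G_0(A_B\cap[a,x])+o_p(1).\tag{6.3}$$

*Step 3: local limits.* Let $x$ be an interface or $t_0$, and let $f^\pm$ be the one-sided derivatives of $F$ at $x$. Define
$$Z_{n,x}(t)=\varepsilon^{-2}\{Z(x+\varepsilon t)-Z(x)\}.$$
The increments of $\varepsilon^{-2}Z$ over intervals $I,I'$ of length $O(\varepsilon)$ have covariance $\varepsilon^{-1}\int_{I\cap I'}g_0h_0+O(\varepsilon)$. Each observation contributes at most $\varepsilon$ to an increment. The Lindeberg theorem thus gives the finite-dimensional limits.

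For each sample, tightness on compact sets follows from Theorem 2.11.22 of van der Vaart and Wellner (1996). Indeed, the rescaled indicators form a VC class, their envelopes have bounded second moments and are $o(\sqrt n)$, and their increments have second moments at most $C|t-t'|$. Hence, jointly in $x$, $Z_{n,x}(t)$ converges weakly to $W_x(f^\pm t)$ for $\pm t\ge0$, where the Brownian motions $W_x$ are independent.

The variables $v_n$ and $\varepsilon^{-2}R(x)$ are tight. Any subsequence has a further subsequence along which they converge jointly with the $Z_{n,x}$. By almost sure representation, we may assume that $v_n\to v$, that each $Z_{n,x}$ converges locally uniformly, and that $\varepsilon^{-2}R(x)$ stays bounded. By Lemma 6.2, $v$ is constant on blocks. By (6.3) at $x=b$, it satisfies (1.4). Let $v^-,v^+$ be its values on the two sides of $x$.

Introduce the local time scale
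$$\tau_n(t)=\varepsilon^{-1}g_0(x)\int_x^{x+\varepsilon t}h_{\hat u}.$$
These maps are bi-Lipschitz uniformly in $n$ and converge locally uniformly to $f^\pm t$. Define
$$\varphi_n(\tau_n(t))=\varepsilon^{-2}\Big\{\mathbb F_n^*(x+\varepsilon t)-\mathbb F_n(x)-g_0(x)\int_x^{x+\varepsilon t}h_{\hat u}\Big\}.$$
This is an affine transformation of the diagram that defines $\tilde g_{\hat u}$. At $0$, its LCM has value $\varepsilon^{-2}\Delta_{\hat u}(x)$ and left derivative $\varepsilon^{-1}\{\hat g_n(x)/g_0(x)-1\}$.

Apart from an added $\gamma$ at the two endpoints of its domain,
$$\varphi_n(\tau_n(t))=Z_{n,x}(t)+\varepsilon^{-2}\int_x^{x+\varepsilon t}\{g_0-g_0(x)\}h_0+\varepsilon^{-2}g_0(x)\int_x^{x+\varepsilon t}(h_0-h_{\hat u}).$$
The last two terms converge locally uniformly to $-\kappa(x)f^\pm t^2/2$ and $v^\pm f^\pm t$. Thus, locally uniformly,
$$\varphi_n(\tau)\to W_x(\tau)-\frac{\kappa(x)}{2f^\pm}\tau^2+v^-\tau+(v^+-v^-)\tau_+ .\tag{6.4}$$
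By (5.2), on the whole domain,
$$\varphi_n(\tau_n(t))\le\varepsilon^{-2}R(x)+\gamma-c_0t^2+C\|v_n\|\,|t| .$$
Lemma 6.4 therefore applies.

*Step 4: identification.* A linear term does not affect the value of an LCM at $0$. Hence (6.4) gives
$$\varepsilon^{-2}\Delta_{\hat u}(x_e)\to J_e(v_{e^+}-v_{e^-}).$$
Passing to the limit in (6.2), we see that $v$ solves (1.3). This proves that a solution exists almost surely. By Lemma 6.3, $v$ is the unique solution $V$. It is a function of the Brownian motions at the interfaces, and so is independent of $W_{t_0}$.

At $t_0$, the limit in (6.4) is $W_{t_0}(\tau)-\beta\tau^2+V(t_0)\tau$, with $\beta=\kappa(t_0)/\{2F'(t_0)\}$. Its LCM is linear near $0$, as in Lemma 6.3. The slope at $0$ of the LCM of $W(\tau)-\beta\tau^2$ has the law of $2\beta^{1/3}\mathbb Y$ (Prakasa Rao, 1969; Groeneboom, 1985). This gives the pointwise limit, and (6.3) gives the limit of $\hat G_n$. The joint limit law is the same for every subsequence, so the whole sequence converges. ∎

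**Proposition 6.5.** *With at least two blocks, the law of $V$ is equivalent to Lebesgue measure on the hyperplane (1.4). If $\gamma=0$, then $\mathbb P(\|V\|>y)\le Ce^{-cy^3}$ for $y>0$, and consequently no $V_B$ is Gaussian.*

*Proof.* Fix $z$ in the hyperplane, and add $(z_{e^+}-z_{e^-})\min(\tau_+,T)$ to $W_e(\tau)$. By the Cameron–Martin theorem, the resulting solution $V^T$ has a law equivalent to that of $V$.

Evaluate the new equations at $V-z$. The process at interface $e$ is then the original process at $V$, minus $(z_{e^+}-z_{e^-})(\tau-T)_+$. Because of the parabolic drift, for large $T$ the linear piece of the LCM through $0$ is still a majorant and keeps its two contact points. Hence $V^T=V-z$ for all large $T$, almost surely.

It follows that $\mathbb P(V\in E)=0$ implies $\mathbb P(V-z\in E)=0$ for every $z$. Since $\int\mathbb P(V-z\in E)\,dz$ is the Lebesgue measure of $E$, the two measures have the same null sets.

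Now let $\gamma=0$ and $\|V\|>sy$. By (1.4), some proper set of blocks has potentials exceeding all the others by at least $y$. Since the ranges interlace, at least one interface $e$ enters this set from the left. Summing (1.3) over the set equates the total current entering it with the total current leaving it. The potential differences are at least $y$ at entering interfaces and negative at leaving ones. Therefore
$$J_e(y)\le\sum_{e'}J_{e'}(0)\le\sum_{e'}\sup\mathbb X_{e'} .$$

Taking $t=t'=c_1y$ in (6.1), with $c_1$ small, shows that $J_e(y)\ge c_2y^2$ except with probability $e^{-cy^3}$. On the other hand, $q+\beta\tau^2\ge q/2+\sqrt{2\beta q}\,|\tau|$, so the formula for Brownian motion crossing a line gives
$$\mathbb P(\sup\mathbb X_{e'}>q)\le2e^{-cq^{3/2}} .$$
Taking $q$ proportional to $y^2$ proves the tail bound. ∎

## 7. Discussion

### 7.1. Comparison with Earlier Work

1. Chan et al. (2018) show that the normalizing constants are $\sqrt n$-consistent by inverting a linear system built on a matrix of rank $s-1$ (their Lemma 5.7). With $k$ blocks, that matrix has rank $s-k$. The missing $k-1$ equations are (6.2), and they remain nonlinear in the limit. Within a block we prove only the order $o_p(n^{-1/3})$. This is weaker than their bound, but it suffices for the limit law and needs no smoothness of the weights.

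2. The equivalence of Chan et al. (2021) has no counterpart for several blocks. The unrestricted likelihood then leaves the masses of the sets $A_B$ undetermined. Under Theorem 1.1(i), imposing monotonicity in the likelihood estimates these masses consistently.

3. The time change $H_u$ comes from the one-sample treatment of El Barmi and Nelson (2002). The variable $J_e(0)$, with equal curvature on both sides, is the known local limit of the gap between an empirical distribution function and its LCM (Wang, 1994). What is new here is that these gaps, as functions of the unknown constants, form the estimating equations.

4. Penalizing boundary values is an idea of Woodroofe and Sun (1993), and Wu, Meyer and Opsomer (2015) penalize the range in isotonic regression. Their purpose is to correct spiking at the endpoints, whereas the penalty in (1.1) also links consecutive strata. Anevski and Hössjer (2002) and Babii and Kumar (2023) study monotone estimators at a discontinuity or cutoff. In our problem $g_0$ is continuous, and the jumps of order $n^{-1/3}$ come from errors in the estimated constants.

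### 7.2. Concluding Remarks

For a continuous positive decreasing density and weights satisfying (B), interlacing of the ranges replaces connectedness of the supports as the condition for identifiability and consistency. Theorems 1.1, 1.2 and 1.4 allow arbitrary measurable supports, but the limit law requires finitely many interfaces. With infinitely many, we do not know the limit of the MLE, or whether $\hat G_n$ attains the rate $r_n$.

We have not treated unbounded intervals, weights whose sum vanishes, or the choice of $\gamma$. The law of $V$ depends on the unknown slopes $\kappa(x_e)$, so confidence intervals that avoid estimating these slopes are a further open problem.

## References

Anevski, D. and Hössjer, O. (2002). Monotone regression and density function estimation at a point of discontinuity. *Journal of Nonparametric Statistics* **14** 279–294.

Babii, A. and Kumar, R. (2023). Isotonic regression discontinuity designs. *Journal of Econometrics* **234**. arXiv:1908.05752.

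Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *Journal of Computational Physics* **22** 245–268.

Chan, K. C. G., Ling, H. K., Sit, T. and Yam, S. C. P. (2018). Estimation of a monotone density in $s$-sample biased sampling models. *The Annals of Statistics* **46** 2125–2152.

Chan, K. C. G., Ling, H. K., Sit, T. and Yam, S. C. P. (2021). On asymptotic equivalence of the NPMLE of a monotone density and a Grenander-type estimator in multi-sample biased sampling models. *Electronic Journal of Statistics* **15**. doi:10.1214/21-EJS1812.

El Barmi, H. and Nelson, P. I. (2002). A note on estimating a non-increasing density in the presence of selection bias. *Journal of Statistical Planning and Inference* **107** 353–364.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *The Annals of Statistics* **16** 1069–1112.

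Grenander, U. (1956). On the theory of mortality measurement, Part II. *Skandinavisk Aktuarietidskrift* **39** 125–153.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II* 539–555.

Ke, Y., Ling, H. K. and Song, Y. (2024). Distance correlation in multiple biased sampling models. arXiv:2408.11808.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics* **18** 191–219.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.). Cambridge University Press.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statistica Sinica* **6** 831–860.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

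van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vardi, Y. (1985). Empirical distributions in selection bias models. *The Annals of Statistics* **13** 178–203.

Wang, Y. (1994). The limit distribution of the concave majorant of an empirical distribution function. *Statistics & Probability Letters* **20** 81–84.

Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statistica Sinica* **3** 501–515.

Wu, J., Meyer, M. C. and Opsomer, J. D. (2015). Penalized isotonic regression. *Journal of Statistical Planning and Inference* **161** 12–24.
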